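\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[round]{natbib}
\usepackage[margin=2.55cm]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\hw}{\hat{w}}

\begin{document}
\title{Sample complexity and distribution-free adaptation for the clustering step of the cluster graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graphical lasso finds the connected components of a Gaussian graphical model by single linkage clustering. The cluster graphical lasso uses average or complete linkage instead. We ask when this helps. For models made of $K$ identical well-conditioned blocks of size $m$, with $K$ large and $p=Km$, we show that the choice of linkage can move the sample size needed for exact recovery between polylogarithmic and polynomial in $p$, in either direction. On an explicit multiscale model, average linkage succeeds with $O(\log^3 p)$ observations, while for fixed $K$ the graphical lasso needs at least of order $p\log p$, whatever its tuning parameter. On Markov chains whose neighboring correlations are bounded away from zero, single linkage succeeds with $O(\log p)$ observations, while the sample complexity of average linkage has order $m^2\log K$. When $K\ge m^8$, complete linkage never beats single linkage by more than a constant factor.

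We then show that neither the linkage nor $K$ has to be known. For i.i.d.\ observations from any distribution, and for any clustering method, we give a rule for cutting the dendrogram that joins independent groups of variables with at most a prescribed probability. It leads to a procedure that recovers the groups whenever one of $J$ candidate methods can do so on two independent copies of the variables, at the cost of a factor $O(\log(J+1))$ in sample size.
\end{abstract}

\section{Introduction}
A Gaussian graphical model describes the conditional dependence among $p$ variables by a graph, whose edges are the non-zero off-diagonal entries of the inverse covariance matrix. The connected components of this graph are the finest division of the variables into mutually independent groups. Once they are known, the estimation problem splits into smaller ones.

Suppose that the rows of the $n\times p$ matrix $\bX$ are independent draws from $N(\mathbf 0,\bS)$, and let $\mathbf R$ be their sample correlation matrix. The graphical lasso \citep{YL,BGA,FHT} maximizes
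\begin{equation}\label{glasso}
\log\det\mathbf\Theta-\mathrm{tr}(\mathbf R\mathbf\Theta)-\lambda\sum_{i\ne j}|\Theta_{ij}|.
\end{equation}
Write $\tS_{ij}=|R_{ij}|$. \citet{WFS} and \citet{MH} proved that the maximizer of (\ref{glasso}) has the same connected components as the graph $\{(i,j):\tS_{ij}>\lambda\}$. \citet{TWS} recognized these as the clusters of \emph{single linkage clustering} (SLC). Since SLC is prone to chaining, they proposed the \emph{cluster graphical lasso} (CGL). It forms $K$ clusters by another method, such as \emph{average linkage clustering} (ALC) or \emph{complete linkage clustering} (CLC), and solves (\ref{glasso}) within each.

Their theory leaves two questions open. The first is whether another linkage finds the components any better. Their Lemma 1 gives one sufficient condition for all three linkages: every within-block correlation should be at least of order $\sqrt{\log p/n}$. Under this condition every within-block similarity exceeds every between-block similarity, so the linkage is immaterial. The second is how to choose the linkage and the number of clusters. Their guarantees take $K$ as known, and their cross-validation rule for $K$ is supported by simulations.

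In this paper, we address both questions. Table~\ref{tab} illustrates the answer to the first. ALC can be enormously better than SLC, and hence than the graphical lasso with any tuning parameter. On sparse graphs, however, it can be enormously worse, and we determine its sample complexity on Markov chains up to a constant. The main tool is a concentration inequality for sums of absolute sample correlations, which holds even for clusters much larger than the sample size.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Block & SLC & ALC & CLC\\
\hline
Multiscale & $\Theta(m\log^2 m\,\log p)$ & $O(\log^2 m\,\log p)$ & $\Theta(m\log^2 m\,\log p)$\\
Markov chain & $\Theta(\log p)$ & $\Theta(m^2\log p)$ & $e^{\Theta(m)}\log p$\\
\hline
\end{tabular}
\caption{Sample complexity of exact recovery of $K\ge m^8$ identical blocks of large size $m$, for the two models of Section~\ref{sec:alc}.}
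\label{tab}
\end{table}

None of the three linkages is therefore a safe default. To answer the second question, we cluster the variables together with copies of themselves whose rows have been shifted, and we stop when two different copies would be joined. A symmetry argument bounds the probability of a false merge in finite samples, with no assumption on the distribution or the clustering method. Because each method can be made safe in this way, their outputs can be pooled.

Section~\ref{sec:slc} treats SLC and CLC, and Section~\ref{sec:alc} treats ALC. Section~\ref{sec:adapt} presents the adaptive procedure. We close with a discussion in Section~\ref{sec:disc}. All proofs are in the Appendix.

\section{Single and complete linkage clustering}\label{sec:slc}
Let $\bX_j$ be the $j$th column of $\bX$, and take $R_{ij}=\bX_i^T\bX_j/(\|\bX_i\|\,\|\bX_j\|)$ with $n\ge4$. Centering the columns would only replace $n$ by $n-1$. Each linkage starts from singletons and repeatedly merges the two most similar clusters, with ties broken in a fixed order. The similarity of $A$ and $B$ is the maximum (SLC), mean (ALC) or minimum (CLC) of $\tS_{ij}$ over $A\times B$. The similarity of a merged pair is called the \emph{height} of the merge. Sections~\ref{sec:slc} and~\ref{sec:alc} concern the following setting.

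\begin{assumption}\label{A}
The matrix $\bS$ is block diagonal with $K\ge2$ blocks, each equal to an $m\times m$ correlation matrix $\bS_0$ with $m\ge2$. The graph of $\bS_0^{-1}$ is connected, and the eigenvalues of $\bS_0$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. A linkage \emph{recovers the blocks} if its partition into $K$ clusters is the true one. We say that it \emph{succeeds} if this has probability at least $1-1/K$, and that it \emph{fails} if this has probability at most $CK^{-1/4}$. Statements of failure are thus informative once $K$ exceeds a constant. The \emph{sample complexity} is the least $n_0$ such that recovery has probability at least $1/2$ for all $n\ge n_0$.

Two features of $\bS_0$ govern SLC and CLC:
\[
\beta=\min_{\emptyset\ne A\subsetneq\{1,\dots,m\}}\ \max_{i\in A,\,j\notin A}|(\bS_0)_{ij}|,
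\qquad
\rho_{\min}=\min_{i\ne j}|(\bS_0)_{ij}|.
\]

\begin{theorem}\label{thm:slc}
Under Assumption~\ref{A}, SLC succeeds if $n\beta^2\ge C\log p$. It fails if $n\beta^2\le c(\log K)^2/\log p$.
\end{theorem}

\begin{theorem}\label{thm:clc}
Under Assumption~\ref{A}, CLC succeeds if $n\rho_{\min}^2\ge C\log p$. It fails if $K\ge m^8$ and $n\rho_{\min}^2\le c\log p$.
\end{theorem}

The sufficient conditions are routine, and that of Theorem~\ref{thm:clc} is Lemma 1 of \citet{TWS}. The content lies in the converses. Since $\rho_{\min}\le\beta$, CLC cannot improve on SLC by more than a constant factor when $K\ge m^8$.

\section{Average linkage clustering}\label{sec:alc}
Recovery guarantees for linkage methods commonly rest on a uniform gap between within-group and between-group similarities \citep{TWS,EGV}. For a planted hierarchy with independent noise, \citet{GPL} gave necessary and sufficient conditions for SLC. They obtained better guarantees for variants of ALC that first recompute the similarities, or that start from pure clusters. For graphical models, \citet{HT} adopted ALC, whereas \citet{DMG} favored SLC for its stability. We analyze ordinary ALC, started from singletons and applied to the dependent entries of $\tilde{\mathbf S}$, in regimes with no uniform gap.

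\subsection{A model on which ALC is far better than SLC}
Let $m=2^L$. Split the block into two halves, split each half again, and so on. We call the resulting sets \emph{dyadic groups}, and we call the two halves of a group \emph{siblings}. The \emph{multiscale model} has unit diagonal, and between siblings of size $s$ its cross-covariance is
\[
\frac1{2L}\,\mathbf H_s,
\]
where $\mathbf H_s$ is an $s\times s$ orthogonal matrix with entries $\pm s^{-1/2}$. Each of the $L$ levels contributes a matrix of operator norm $1/(2L)$. Hence Assumption~\ref{A} holds with $\kappa=2$, and $\beta^{-2}=\rho_{\min}^{-2}=2mL^2$.

\begin{theorem}\label{thm:multi}
In the multiscale model, ALC succeeds if $n\ge C(\log m)^2\log p$. SLC fails if $n\le c\,m(\log m)^2(\log K)^2/\log p$.
\end{theorem}

\begin{remark}
Take $K$ to be a large constant. Then $O(\log^3p)$ observations suffice for ALC. In contrast, for $n$ up to a constant multiple of $p\log p$, with probability at least $0.99$ there is no $\lambda$ for which the graphical lasso has the correct components. So the advantage that motivated CGL is real, and can be much larger than a logarithmic factor.
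\end{remark}

\subsection{ALC on sparse graphs}
The \emph{Markov chain model} is the case of Assumption~\ref{A} in which
\[
(\bS_0)_{ij}=\rho_i\rho_{i+1}\cdots\rho_{j-1}\quad(i<j),\qquad |\rho_i|\ge1/\kappa.
\]
Its graph is a path, and it includes the AR(1) model. Here $\beta\ge1/\kappa$, so SLC needs only $O(\log p)$ observations.

\begin{theorem}\label{thm:chain}
Suppose that Assumption~\ref{A} holds.
\begin{enumerate}[(a)]
\item ALC succeeds if $n\beta^2\ge Cm^2\log p$.
\item In every Markov chain model, ALC succeeds if $n\ge Cm^2\log K$.
\item In every Markov chain model, ALC fails if
$\max(C\log K,\ m^2K^{-c})\le n\le c\,m^2\log K$.
\end{enumerate}
\end{theorem}

Once $m$ and $K$ exceed a constant, the sample complexity of ALC on Markov chains thus has order $m^2\log K$. For fixed $K$ this is of order $p^2$. By part (a), when $\log K$ is comparable to $\log p$, chains are the worst case among models with $\beta$ bounded away from zero.

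The next result shows that some loss occurs whatever the shape of the graph. It assumes that the maximum absolute row sum $\|\bS_0\|_\infty$ is bounded, as does the model selection theorem of \citet{TWS}.

\begin{theorem}\label{thm:all}
Suppose that Assumption~\ref{A} holds, that $\|\bS_0\|_\infty\le\kappa$, and that
\[
s=\min\{m/2,\ (\log K/\log m)^{1/3}\}\ge2.
\]
Then ALC fails if $\log K\le n\le c(\log s)^2\log K$.
\end{theorem}

\begin{remark}
Let $m\to\infty$ with $\log m=o(\log p)$, keep $\kappa$ fixed, and keep $\beta$ bounded away from zero. Along \emph{every} such sequence of models in Theorem~\ref{thm:all}, the sample complexity of ALC divided by that of SLC tends to infinity.
\end{remark}

\begin{remark}
A wrong partition into $K$ clusters must split a true block. CGL then omits a true edge, however the penalties within the clusters are chosen. Our lower bounds therefore also apply to recovery of the edge set by CGL with $K$ clusters.
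\end{remark}

\section{The adaptive cluster graphical lasso}\label{sec:adapt}
We now drop Assumption~\ref{A} and normality. The rows of $\bX$ are i.i.d.\ from an arbitrary distribution $P$ on $\mathbb R^p$, and the \emph{blocks} $C_1,\dots,C_K$ are the finest partition of the variables into mutually independent groups. A partition is \emph{valid} if each of its clusters lies within one block. A \emph{clustering method} is any rule that maps a matrix to a dendrogram, that is, a sequence of increasingly coarse partitions of its columns, starting from the singletons.

For Gaussian data and SLC, \citet{BGA} obtained a valid partition from a Bonferroni choice of $\lambda$, and \citet{DG} selected a partition by penalized likelihood. \citet{SWB} gave selective tests for Gaussian groups found by thresholding. Our rule combines several familiar ideas. Comparing variables with row-shifted copies underlies the rotation information criterion of the \texttt{huge} package \citep{huge}. Exact error control from artificial copies, and from cyclic symmetry, appears in \citet{BC} and \citet{LB}. Testing an algorithm on randomly relabeled input is the method of program checking \citep{BK}, and voting on pairs is that of consensus clustering \citep{Monti}.

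\subsection{Selecting the number of clusters}

\begin{algorithm}[ht]
\caption{Cutting a dendrogram with $r$ copies, where $r\ge2$ divides $n$}\label{alg1}
\begin{enumerate}[1.]
\item Let $\pi$ shift the rows cyclically by $n/r$ places. Form the $n\times rp$ matrix $[\bX,\pi\bX,\dots,\pi^{r-1}\bX]$. We refer to $\pi^u\bX$ as copy $u$.
\item Apply the clustering method to this matrix, presenting the columns in uniformly random order.
\item Call a partition \emph{pure} if no cluster contains columns from two copies. Take the last pure partition in the dendrogram, and report its restriction to copy $0$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:valid}
For i.i.d.\ rows from any distribution, any $p$ and any clustering method, the partition reported by Algorithm~\ref{alg1} is valid with probability at least $1-1/r$.
\end{theorem}

The same observations build the dendrogram and decide where to cut it. Nevertheless, no correction is needed for selection or for the number of merges.

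\begin{remark}
Let $\hat\lambda$ be the largest absolute correlation between a column of $\bX$ and a column of $\pi^u\bX$, over $0<u<r$. Thresholding the enlarged matrix at $\hat\lambda$ gives a pure partition of its SLC dendrogram. Hence the graphical lasso with penalty $\hat\lambda$ joins two blocks with probability at most $1/r$. This is a distribution-free version of the guarantee of \citet{BGA}.
\end{remark}

\subsection{Selecting the linkage}

\begin{algorithm}[ht]
\caption{Adaptive CGL with $J$ clustering methods and level $\alpha\in(0,1)$}\label{alg2}
\begin{enumerate}[1.]
\item Let $Q=\lceil32\log\{(J+1)/\alpha\}\rceil$ and $n'=\lfloor n/(2Q)\rfloor$. Form $Q$ disjoint batches of $2n'$ rows.
\item For each method and each batch, run Algorithm~\ref{alg1} with $r=2$, letting the method read only the first $n'$ rows of the enlarged matrix.
\item Link two variables if some method puts them in the same cluster in more than $5Q/8$ batches. Take the connected components of this graph as the clusters.
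\item Solve (\ref{glasso}) within each cluster.
\end{enumerate}
\end{algorithm}

Let $P\otimes P$ be the law of two independent copies of the $p$ variables. It has $2K$ blocks.

\begin{theorem}\label{thm:oracle}
Let the rows be i.i.d.\ from any distribution $P$, and let $n'\ge1$.
\begin{enumerate}[(a)]
\item The partition of Algorithm~\ref{alg2} is valid with probability at least $1-\alpha$.
\item Suppose that one of the methods, given $n'$ observations from $P\otimes P$ with the columns in random order, returns a dendrogram containing the true partition with probability at least $3/4$. Then Algorithm~\ref{alg2} returns exactly $C_1,\dots,C_K$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

The benchmark in (b) is an oracle that knows which method to use and where to cut its dendrogram. The other $J-1$ methods may behave arbitrarily.

\begin{remark}
One cannot replace $P\otimes P$ by $P$ in (b). If $K=1$, then every complete dendrogram contains the true partition. But a procedure satisfying (a) with $\alpha<1/2$ cannot reliably join variables whose dependence is arbitrarily weak.
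\end{remark}

Under Assumption~\ref{A}, passing to $P\otimes P$ just doubles $K$. Theorems~\ref{thm:slc}, \ref{thm:multi} and~\ref{thm:oracle} therefore give the following.

\begin{corollary}
Run Algorithm~\ref{alg2} with SLC and ALC. Under Assumption~\ref{A}, it recovers the blocks with probability at least $1-\alpha$ if $n\ge C\log(3/\alpha)\,\beta^{-2}\log p$. In the multiscale model, it does so if $n\ge C\log(3/\alpha)(\log m)^2\log p$.
\end{corollary}

\section{Discussion}\label{sec:disc}
We have shown that SLC and ALC respond to different kinds of evidence. Two adjacent stretches of a chain are tied together by a few large correlations, which averaging dilutes. The two halves of a multiscale block are tied together by many tiny correlations, which are lost in the noise one at a time but visible on average. Algorithm~\ref{alg2} attains the better rate in both cases, without being told the model or $K$.

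Our results have some limits. The comparison of linkages concerns exact recovery with identical blocks and large $K$. It does not describe approximate recovery, or the estimation error within clusters. Theorem~\ref{thm:chain}(c) does not cover the smallest sample sizes, and the sample complexity of ALC on other graphs, such as lattices, remains open. Algorithm~\ref{alg2} splits the sample and its constants are conservative; we have not studied it numerically. It would be useful to know whether Algorithm~\ref{alg1} satisfies a general oracle property when it uses all the rows.

\section*{Appendix}
\subsection*{Preliminary lemmas}
Assumption~\ref{A} is in force up to the proof of Theorem~\ref{thm:all}. It implies $|\Sigma_{ij}|\le1-1/\kappa$ for $i\ne j$. When proving failure, we may suppose that $K$ exceeds any given constant. Bernstein's inequality gives
\begin{equation}\label{bern}
P\big(|R_{ij}-\Sigma_{ij}|>C\sqrt{t/n}\big)\le e^{-t},\qquad t\ge1.
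\end{equation}
Let $f_\rho$ and $g(\rho)$ be the density and the mean of $\tS_{ij}$ when $|\Sigma_{ij}|=\rho$, and put $\mu=g(0)$. The density $f_0(x)\propto(1-x^2)^{(n-3)/2}$ is at most $C\sqrt n$, and is at least $c\sqrt n$ on $[0,n^{-1/2}]$. For disjoint sets $A,B$ of sizes $a,b$, define
\[
w(A,B)=\sum_{A\times B}|\Sigma_{ij}|,\qquad
\hw(A,B)=\sum_{A\times B}(\tS_{ij}-\mu),\qquad
\ell(A,B)=\frac{\hw(A,B)}{ab}.
\]
ALC merges the pair with the largest \emph{excess} $\ell(A,B)$.

\begin{lem}\label{lem:one}
\begin{enumerate}[(a)]
\item $(1-\rho^2)^{n/2}(1+\rho x)^{-n}\le f_\rho(x)/f_0(x)\le(1-\rho x)^{-n}$.
\item The function $g$ is increasing, and $g'(\rho)\ge c\min(1,\sqrt n\rho)$ for $\rho\le1/2$. Moreover, $|g(\rho)-\mu-\rho|\le C\min(\rho,n^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The joint density of the two columns is
\[
(2\pi)^{-n}(1-\rho^2)^{-n/2}\exp\Big\{-\frac{\|\bX_i\|^2+\|\bX_j\|^2-2\Sigma_{ij}\bX_i^T\bX_j}{2(1-\rho^2)}\Big\}.
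\]
When $\tS_{ij}=x$, the numerator in the exponent lies between $(1\mp\rho x)(\|\bX_i\|^2+\|\bX_j\|^2)$. Integrating out the two lengths shows that the density ratio lies between $(1-\rho^2)^{n/2}(1\pm\rho x)^{-n}$.

(b) We can write $\tS_{ij}=\psi(Z+\delta)$, where $\psi(y)=|y|/\sqrt{y^2+W}$ and $\delta=\rho\|\bX_i\|/\sqrt{1-\rho^2}$. Here $Z\sim N(0,1)$, $W\sim\chi^2_{n-1}$ and $\bX_i$ are independent. With $\phi$ the normal density,
\[
\frac{d}{d\delta}E_Z\psi(Z+\delta)=\int_0^\infty\frac{W}{(y^2+W)^{3/2}}\,\phi(y-\delta)(1-e^{-2y\delta})\,dy\in[0,W^{-1/2}].
\]
So $g$ is increasing. Let $\rho\le1/2$. Then $\|\bX_i\|\le d\delta/d\rho\le2\|\bX_i\|$, which gives $g'\le C$. With probability at least $c$, both $W$ and $\|\bX_i\|^2$ lie in $[n/4,4n]$. On this event, the range $\delta+1\le y\le\delta+2$ contributes at least $cn^{-1/2}\min(1,\delta)$ to the integral. This proves the lower bound on $g'$. Finally, $0\le g(\rho)-\mu\le C\rho$ for all $\rho$, and $|g(\rho)-\rho|\le Cn^{-1/2}$ by (\ref{bern}).
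\end{proof}

We use the following case of Theorem 1 of \citet{CDP}. Suppose that $\mathbf Y_1,\dots,\mathbf Y_b$ are the columns of a matrix whose rows are i.i.d.\ centered Gaussian vectors, with unit variances and covariance of operator norm at most $\gamma$. Then, for measurable $F_j\ge0$,
\begin{equation}\label{cdp}
E\prod_jF_j(\mathbf Y_j)\le\prod_j\{EF_j(\mathbf Y_j)^\gamma\}^{1/\gamma}.
\end{equation}

The next lemma says that $\hw(A,B)$ concentrates as if its terms were independent, with no restriction on $a$ or $b$.

\begin{lem}\label{lem:conc}
For fixed disjoint $A,B$ and $1\le t\le n/2$,
\[
P\big(|\hw(A,B)-E\hw(A,B)|>C\sqrt{abt/n}\big)\le e^{-t}.
\]
\end{lem}

\begin{proof}
Let $q=\max(2,t)$, and regard $\hw$ as a function of $\bX$. The Gaussian $L^q$ Poincar\'e inequality \citep{Pisier} states that $\|F-EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ for a locally Lipschitz function $F$ of a standard Gaussian vector. Since $\|\bS\|\le\kappa$, it applies to $\hw$. (To handle the singularities, replace $\|\bX_i\|$ by $\max(\|\bX_i\|,\eta)$ and let $\eta\to0$, using $\|\bX_i\|^{-1}\in L^q$.)

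Put $\mathbf u_j=\bX_j/\|\bX_j\|$. For $i\in A$, the gradient with respect to $\bX_i$ is $\mathbf V/\|\bX_i\|$, where
\[
\mathbf V=\sum_{j\in B}\mathbf v_j,\qquad \mathbf v_j=\mathrm{sign}(R_{ij})(\mathbf u_j-R_{ij}\mathbf u_i).
\]
Condition on $\bX_i$, and write $\bX_j=\Sigma_{ij}\bX_i+(1-\Sigma_{ij}^2)^{1/2}\mathbf Y_j$. Since $1-\Sigma_{ij}^2\ge1/\kappa$, the $\mathbf Y_j$ satisfy (\ref{cdp}) with $\gamma=\kappa^2$. Each $\mathbf v_j$ is a function of $\mathbf Y_j$, has norm at most one, and is spherically symmetric in $\mathbf u_i^\perp$. Thus $Ee^{\theta^T\mathbf v_j}\le e^{\|\theta\|^2/(2n-2)}$, and (\ref{cdp}) yields
\[
Ee^{\theta^T\mathbf V}\le e^{\sigma^2\|\theta\|^2/2},\qquad\sigma^2=\kappa^2b/(n-1).
\]
Integrating over $\theta\sim N(\mathbf 0,\mathbf I/(2\sigma^2))$ gives $E\exp\{\|\mathbf V\|^2/(4\sigma^2)\}\le2^{n/2}$. Hence the conditional $L^q$ norm of $\mathbf V$ is at most $C\sigma\sqrt{n+q}\le C\sqrt b$.

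For $q\le n/2$, the $L^q$ norm of $\|\bX_i\|^{-1}$ is at most $C/\sqrt n$. So the gradient with respect to $\bX_i$ has $L^q$ norm at most $C\sqrt{b/n}$. For $j\in B$ the corresponding bound is $C\sqrt{a/n}$. Minkowski's inequality in $L^{q/2}$ gives $\|\nabla\hw\|_{L^q}^2\le Cab/n$, and Markov's inequality completes the proof.
\end{proof}

The lower bounds need a converse that holds conditionally on the sample correlations within the blocks.

\begin{lem}\label{lem:anti}
Let $\mathbf u_1,\dots,\mathbf u_a$ and $\mathbf v_1,\dots,\mathbf v_b$ be unit vectors in $\mathbb R^n$, with $a,b\le\sqrt n$. Suppose that both Gram matrices have operator norm bounded by a constant. If $\mathbf O$ is a uniformly random orthogonal matrix and $1\le t\le cn$, then
\[
P\Big(\sum_{i,j}|\mathbf u_i^T\mathbf O\mathbf v_j|\ge ab\mu+\sqrt{abt/n}\Big)\ge e^{-Ct}.
\]
\end{lem}

\begin{proof}
Put $N=ab$, and note that $n\ge1/c$ is large. In suitable orthonormal bases the sum is a function $F(\mathbf M)$ of the $a\times b$ corner $\mathbf M$ of $\mathbf O$. This function is positively homogeneous, is $C\sqrt N$-Lipschitz in the Frobenius norm, and has mean $N\mu$. Let $\Omega$ be the set on which
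\[
F\ge N\mu-C\sqrt{N/n},\quad F\ge cN/\sqrt n,\quad n\|\mathbf M\|_F^2\le N+C\sqrt N,\quad x:=\|\mathbf M\|^2\le C(a+b)/n.
\]
For suitable constants, $P(\mathbf M\in\Omega)\ge1/2$. The first and third conditions follow because a 1-Lipschitz function on $SO(n)$ is sub-Gaussian at scale $n^{-1/2}$ \citep{Meckes}; the corner has the same law under $SO(n)$. The fourth follows from the same fact and a net argument. For the second, each term is below $2c/\sqrt n$ with probability at most $1/20$, so by Markov's inequality half of the terms exceed this value with probability at least $9/10$.

Let $\delta=C\sqrt{t/N}$ with $C$ large. By the first two conditions, $F\ge N\mu+\sqrt{Nt/n}$ on $(1+\delta)\Omega$. The density of $\mathbf M$ is proportional to $\det(\mathbf I-\mathbf M\mathbf M^T)^\nu$ on $\{\|\mathbf M\|<1\}$, where $\nu=(n-a-b-1)/2$ \citep[Chapter 7]{Eaton}. Put $z=2\delta+\delta^2$. On $\Omega$, both $x$ and $zx\le C(\sqrt{tN}+t)/n$ are small. If $x_k$ are the eigenvalues of $\mathbf M\mathbf M^T$, a change of variables gives
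\[
P\{\mathbf M\in(1+\delta)\Omega\}=E\Big[1_\Omega\,(1+\delta)^N\prod_k\Big(1-\frac{zx_k}{1-x_k}\Big)^\nu\Big].
\]
On $\Omega$, the logarithm of the integrand is at least
\[
N\Big(\delta-\frac{\delta^2}2\Big)-\frac z2(N+C\sqrt N)(1+Cx+Czx)\ge-N\delta^2-Cz\big(\sqrt N+Nx+Nzx\big).
\]
Now $N\delta^2\le Ct$ and $z\sqrt N\le Ct$. Also $Nx\le C\sqrt N$, because $a,b\le\sqrt n$. Finally, $Nz^2x\le Ct$: use $Nz^2\le Ct$ if $\delta\le1$, and $Nz\le Ct$ together with $zx\le1$ otherwise. So the integrand is at least $e^{-Ct}$ on $\Omega$.
\end{proof}

Consider running ALC or CLC on one block alone. The \emph{partition of that block at height $h$} is the result of all its merges of height greater than $h$. The block is \emph{incomplete} at $h$ if this partition has more than one cluster.

\begin{lem}\label{lem:fail}
For ALC or CLC, suppose that some block is incomplete at height $h$. Let $A$ and $B$ lie in different blocks, each being a union of clusters of its block at height $h$. If the similarity of $A$ and $B$ exceeds $h$, then the linkage does not recover the blocks.
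\end{lem}

\begin{proof}
Successive heights are non-increasing, since a merge cannot raise the largest similarity. If the blocks are recovered, then the first $p-K$ merges are those of the separate blocks, interleaved. After all those of height greater than $h$, the next merge is within a block and has height at most $h$. But at that time some cluster in $A$ and some cluster in $B$ have similarity greater than $h$, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:slc}}
If $n\beta^2\ge C\log p$, then (\ref{bern}) gives $\max_{i,j}|R_{ij}-\Sigma_{ij}|<\beta/2$ with probability at least $1-1/K$. Thresholding $\tilde{\mathbf S}$ at $\beta/2$ then yields the blocks.

For the converse, choose $x$ so that $\int_x^1f_0=q:=m^{-2}K^{-1/2}$. Take a cut of the first block that attains $\beta$. The hypothesis implies $\beta\le\sqrt{\log p/n}$. So with probability at least $1-1/K$, every similarity across the cut is at most $y=C\sqrt{\log p/n}$. For each such pair, Lemma~\ref{lem:one}(a) gives
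\[
P(x<\tS_{ij}\le y)\le q\,e^{\kappa n\beta y}\le qK^{1/4}.
\]
Hence no similarity across the cut exceeds $x$, with probability at least $1-2K^{-1/4}$.

Next consider any two blocks. Given the first, let $V$ be the standard Gaussian measure of the set of vectors whose absolute correlation with one of its columns exceeds $x$. Then $mV\le m^2q\le1$. Applying (\ref{cdp}) to indicator functions of the columns of the first block gives $EV\ge1-(1-q)^{m/\kappa}\ge mq/(2\kappa)$. Applying it to the second block shows that some similarity between the two exceeds $x$ with probability at least
\[
E\{1-(1-V)^{m/\kappa}\}\ge\frac{m\,EV}{2\kappa}\ge\frac{K^{-1/2}}{4\kappa^2}.
\]
There are $\lfloor K/2\rfloor$ independent pairs of blocks, so this happens for one of them with probability at least $1-e^{-c\sqrt K}$. When both events occur, every threshold at least $x$ splits the first block, and every smaller threshold joins two blocks.\qed

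\subsection*{Proof of Theorem \ref{thm:clc}}
If $n\rho_{\min}^2\ge C\log p$, then by (\ref{bern}) all within-block similarities exceed all between-block similarities with probability at least $1-1/K$.

For the converse, put $h=c_0/(m^2\sqrt n)$. If $c_0$ is small, then all $m^2$ similarities between two given blocks exceed $h$ with probability at least $1/2$. By Lemma~\ref{lem:one}(a), a pair attaining $\rho_{\min}$ in a given block has similarity at most $h$ with probability at least
\[
c\,m^{-2}\exp(-Cn\rho_{\min}^2)\ge cK^{-1/2}.
\]
That block is then incomplete at $h$. With probability at least $1-2e^{-c\sqrt K}$, the first event occurs for some pair of blocks and the second for some block. Now apply Lemma~\ref{lem:fail}.\qed

\subsection*{Proof of Theorem \ref{thm:multi}}
The claim about SLC follows from Theorem~\ref{thm:slc}. Put $\epsilon=1/(2L)$. Between siblings of size $s$, every absolute correlation equals $\rho=\epsilon/\sqrt s$. Between any other two dyadic groups of size $s$, in the same block or not, it is at most $\rho/\sqrt2$. By Lemma~\ref{lem:one}(b), and since $\sqrt n\epsilon\ge1$,
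\[
g(\rho)-g(\rho/\sqrt2)\ge c\min(\rho,\sqrt n\rho^2)\ge c\epsilon/s.
\]
Apply Lemma~\ref{lem:conc} with $t=4\log p$. With probability at least $1-1/K$, the similarity of any two groups of equal size $s$ is within $Cs^{-1}\sqrt{\log p/n}$ of its mean. As $n\ge C\epsilon^{-2}\log p$, it follows that at each size, every sibling pair is more similar than every non-sibling pair.

Suppose that ALC has so far merged only siblings, and that some block is not yet a cluster. Let $A$ and $B$ be current clusters that are not siblings, with $|A|\le|B|$. We show that they are not merged next.

If $A$ is not a whole block, let $A^*$ be its sibling. Then $\ell(A,B)$ is an average over non-sibling pairs of size $|A|$, so $\ell(A,B)<\ell(A,A^*)$. Since $A^*$ is a union of current clusters, one of them has excess at least $\ell(A,A^*)$ with $A$.

If $A$ is a whole block, then so is $B$, and $\ell(A,B)$ is an average over non-sibling pairs of size $m/2$. It is therefore smaller than the excess between the two halves of an unfinished block. These halves are unions of current clusters, so again some current pair beats $(A,B)$.

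By induction, the first $p-K$ merges join siblings.\qed

\subsection*{Proof of Theorem \ref{thm:chain}(a)}
In each block, fix a spanning tree whose edges satisfy $|\Sigma_{ij}|\ge\beta$. For a non-empty subset $A$ of a block, let $k_A$ be the number of tree edges leaving $A$, except that $k_A=1$ for a whole block. A subset is determined up to complementation by these edges, so at most $2Km^k\le p^{2k}$ sets have $k_A=k$.

Apply Lemma~\ref{lem:conc} with $t=4(k_A+k_B)\log p\le n/2$, and take a union bound. With probability at least $1-1/K$, all disjoint $A,B$, each contained in a block, satisfy
\begin{equation}\label{unif}
|\hw(A,B)-E\hw(A,B)|\le\frac{\beta}{16m}\sqrt{ab(k_A+k_B)}.
\end{equation}
Let $A$ be a proper subset of a block, with complement $A'$ in that block. Lemma~\ref{lem:one}(b) gives $E\hw(A,A')\ge k_A\beta/2$. By (\ref{unif}), $\hw(A,A')\ge k_A\beta/4$.

Suppose that no merge has yet crossed blocks, and that some block is unfinished. Let $h$ be the largest current excess. Averaging over the clusters that make up $A'$ gives
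\[
h\ge\frac{\beta k_A}{4m|A|}
\]
for every current cluster $A$ in an unfinished block. In particular $h\ge\beta/(4m^2)$, so the bound also holds for whole blocks. For current clusters in different blocks, $E\hw(A,B)=0$. Since $k_A+k_B\le2k_Ak_B$, (\ref{unif}) gives
\[
\ell(A,B)\le\frac{\sqrt2\,\beta}{16m}\sqrt{\frac{k_A}a\cdot\frac{k_B}b}\le\frac{\sqrt2}4h<h.
\]
So the next merge is within a block.\qed

\subsection*{Proof of Theorem \ref{thm:chain}(b) and (c)}
An \emph{interval} is a set of consecutive variables in one block. Let $\mathcal E(s,\epsilon)$ be the event that $|\hw(A,B)-w(A,B)|\le\epsilon$ for all disjoint intervals $A,B$ of length at most $s$ in the blocks under consideration.

\begin{lem}\label{lem:det}
There are constants $\epsilon>0$ and $\Lambda\ge1$ with the following property. Run ALC on one or more Markov chain blocks for which $\mathcal E(s,\epsilon)$ holds. Suppose that all merges so far have joined adjacent intervals, that all current clusters have length at most $s$, and that some block is unfinished. Then the next merge joins adjacent intervals. Its excess $h$ is positive, and all current clusters have length at most $\Lambda h^{-1/2}$.
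\end{lem}

\begin{proof}
Adjacent intervals satisfy $1/\kappa\le w\le\kappa^2$. If $\epsilon\le1/(2\kappa)$, then $c_1\le\hw\le c_2$ for adjacent clusters, where $c_1=1/(2\kappa)$ and $c_2=\kappa^2+1$. In particular $0<h\le1$. Every earlier merge had excess at least $h$, so its smaller part had length at most $q=\sqrt{c_2/h}$. Note that $q\ge1$.

Trace a current cluster back through the larger part of each merge. It grew from a singleton by absorbing intervals of length at most $q$. Suppose that it absorbed an interval $A$ on its right at a time when its own length $b$ exceeded $(c_2/c_1)q$. If $A$ had a right neighbor $A'$, then the choice of that merge implies
\[
\frac{c_1}{|A||A'|}\le\frac{c_2}{|A|\,b},
\]
so $|A'|>q$. Thus nothing more was absorbed on the right. The same holds on the left. Hence every current cluster has length at most $(c_2/c_1+3)q=:\Lambda h^{-1/2}$.

A cluster $A$ in an unfinished block has a neighbor $A'$, and $c_1/(|A||A'|)\le h$. Therefore $|A|\ge(c_1/\Lambda)h^{-1/2}$. Whole blocks are longer still. So if $\epsilon$ is small enough, then $\epsilon/(ab)\le h/(4\kappa)$ for every current pair.

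For clusters in different blocks, $w=0$, and thus $\ell\le h/(4\kappa)<h$. For non-adjacent $A,B$ in one block, let $A'$ be the neighbor of $A$ on the side of $B$. Then $|\Sigma_{ij}|\le(1-1/\kappa)|\Sigma_{ik}|$ for all $i\in A$, $k\in A'$ and $j\in B$. It follows that
\[
\ell(A,B)\le\Big(1-\frac1\kappa\Big)\Big(h+\frac h{4\kappa}\Big)+\frac h{4\kappa}<h.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:int}
Fix $\epsilon$ as in Lemma~\ref{lem:det}. If $1\le s\le m$, $t\ge1$ and $n\ge Cs^2\{t+\log(m/s)\}$, then $\mathcal E(s,\epsilon)$ holds for any one or two given blocks with probability at least $1-e^{-t}$.
\end{lem}

\begin{proof}
For each power of two $a\le s$, the blocks contain at most $2m/a$ dyadic intervals of length $a$. Apply Lemma~\ref{lem:conc} to each disjoint pair of dyadic intervals, of lengths $a$ and $b$, with
\[
t_{ab}=t+2\log(2m/a)+2\log(2m/b)\le n/2.
\]
The total failure probability is at most $e^{-t}\{\sum_aa/(2m)\}^2\le e^{-t}$. Every interval is a disjoint union of dyadic intervals, at most two of each length. So for disjoint intervals of length at most $s$,
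\[
|\hw-E\hw|\le C\sum_{a,b}\sqrt{ab\,t_{ab}/n}\le Cs\sqrt{\{t+\log(m/s)\}/n}\le\epsilon/2.
\]
By Lemma~\ref{lem:one}(b) and the geometric decay of the correlations,
\[
|E\hw-w|\le Cn^{-1/4}\sum_{A\times B}|\Sigma_{ij}|^{1/2}\le Cn^{-1/4}\le\epsilon/2.\qedhere
\]
\end{proof}

For part (b), take $s=m$ and $t=3\log K$ in Lemma~\ref{lem:int}, and take a union bound over pairs of blocks. Lemma~\ref{lem:det} and induction show that the first $p-K$ merges are within blocks.

For part (c), let $s=\lceil C_1\sqrt{n/\log K}\rceil$, where $C_1$ is a large constant. Choose the constants in the statement after $C_1$. The bounds $C\log K\le n\le cm^2\log K$ ensure that $s$ exceeds any given constant and that $s\le m$. Since $K$ is large, $s^2\le n$. The bound $n\ge m^2K^{-c}$ gives $\log(m/s)\le c\log K$, so Lemma~\ref{lem:int} applies with $t=3$.

Call a block \emph{good} if it satisfies $\mathcal E(s,\epsilon)$ and the sample correlation matrix of its first $s$ variables has operator norm at most $C$. By (\ref{bern}), the expected squared Frobenius error of that matrix is at most $Cs^2/n\le C$. So each block is good with probability at least $1/2$, for a constant $C$ that does not depend on $C_1$.

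Put $h_*=(4\Lambda/s)^2$, and run ALC on a good block alone. By Lemma~\ref{lem:det} and induction, each merge of excess greater than $h_*$ joins adjacent intervals of length less than $s/4$. So at height $\mu+h_*$ the clusters are intervals of length at most $s/2$, and the block is incomplete.

Take two good blocks, and let $A$ and $B$ be the clusters at this height that contain their first variables. Goodness, $A$ and $B$ depend only on the within-block Gram matrices. Given these matrices, the relative orientation of the two blocks is uniform on the orthogonal group. Apply Lemma~\ref{lem:anti} with
\[
t=ns^2h_*^2=256\Lambda^4n/s^2.
\]
Then $1\le t\le cn$ and $t\le256\Lambda^4C_1^{-2}\log K$. For $C_1$ large, with conditional probability at least $K^{-1/2}$ we have
\[
\ell(A,B)\ge\sqrt{t/(nab)}>h_*.
\]
By Lemma~\ref{lem:fail}, each of $\lfloor K/2\rfloor$ disjoint pairs of blocks thus prevents recovery, independently, with probability at least $K^{-1/2}/4$. So recovery has probability at most $e^{-c\sqrt K}$.\qed

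\subsection*{Proof of Theorem \ref{thm:all}}
The range of $n$ is empty unless $s$ exceeds a large constant. Also $n\ge\log K\ge s^3\log m$. By (\ref{bern}), each block satisfies $\max_{i,j}|R_{ij}-\Sigma_{ij}|\le Cs^{-3/2}$ with probability at least $1/2$.

Run ALC on such a block alone, and let $\Gamma$ be the first cluster of size greater than $s$. Consider the merges $(A,B)$ that build $\Gamma$, labeled so that $a\le b\le s$. The leaves of a binary tree with $|\Gamma|$ leaves have average depth at least $\log_2|\Gamma|$. Summing over these merges therefore gives
\[
\sum b\ge\tfrac12\sum(a+b)\ge\tfrac12|\Gamma|\log_2s,
\qquad
\sum w(A,B)=\sum_{i,j\in\Gamma,\ i<j}|\Sigma_{ij}|\le\tfrac12\kappa|\Gamma|.
\]
So one of the merges has $w(A,B)\le\kappa b/\log_2s$. Its height is at most
\[
\frac{\kappa}{a\log_2s}+Cs^{-3/2}\le h_a:=\frac{2\kappa}{a\log_2s}.
\]
At height $h_a$ the block is incomplete and $A$ is a union of clusters. The sample correlation matrix of $A$ has operator norm at most $\kappa+Cs^{-1/2}\le2\kappa$.

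There is a fixed integer $a\le s$ such that each block contains a set of size $a$ with these properties, with probability at least $1/(2s)$. For two such blocks, condition on their Gram matrices and apply Lemma~\ref{lem:anti} with $t=4\kappa^2n/(\log_2s)^2$. Here $a\le\sqrt n$ and $1\le t\le cn$, and the upper bound on $n$ gives $e^{-Ct}\ge K^{-1/4}$. With at least this conditional probability, the two sets have similarity at least $\mu+h_a>h_a$.

By Lemma~\ref{lem:fail}, each disjoint pair of blocks prevents recovery, independently, with probability at least $K^{-1/4}/(4s^2)\ge cK^{-1/2}$. So recovery has probability at most $e^{-c\sqrt K}$.\qed

\subsection*{Proof of Theorem \ref{thm:valid}}
Give the column $\pi^u\bX_i$ the label $(i,u)$, with $u\in\mathbb Z_r$, and let $k(i)$ be the block containing $i$. Fix $g_1,\dots,g_K\in\mathbb Z_r$, and apply $\pi^{g_k}$ to the rows of block $k$, for each $k$. The law of $\bX$ is unchanged, because the blocks are independent and the rows are i.i.d. Since $\pi^r$ is the identity, this operation merely permutes the columns of the enlarged matrix, by
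\begin{equation}\label{relabel}
(i,u)\mapsto(i,u+g_{k(i)}).
\end{equation}
The columns are presented in uniformly random order. So the law of the labeled dendrogram is invariant under every map (\ref{relabel}).

Consider the first partition, if there is one, in which some cluster contains labels $(i,u)$ and $(j,v)$ with $k(i)\ne k(j)$. Choose such an ordered pair uniformly at random. This selection commutes with (\ref{relabel}), and $g_{k(i)}$ and $g_{k(j)}$ can be chosen separately. Hence the probability of selecting $((i,u),(j,v))$ does not depend on $(u,v)$. The selected pair therefore has $u=v$ with probability at most $1/r$.

If the reported partition is invalid, then the last pure partition comes no earlier than the partition just considered. The latter is then pure as well, which forces $u=v$.\qed

\subsection*{Proof of Theorem \ref{thm:oracle}}
Fix a method. Restricted to the first $n'$ rows it is still a clustering method. So by Theorem~\ref{thm:valid}, each batch gives an invalid partition with probability at most $1/2$, independently. By Hoeffding's inequality, more than $5Q/8$ batches do so with probability at most $e^{-Q/32}\le\alpha/(J+1)$. Outside these $J$ events, Step 3 links no two variables from different blocks. This proves (a).

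The first $n'$ rows of the enlarged matrix of a batch are i.i.d.\ from $P\otimes P$, and the true partition for $P\otimes P$ is pure. Whenever the dendrogram contains it, the reported partition keeps every block together. For the method in (b), this happens in more than $5Q/8$ batches, except with probability $e^{-Q/32}$. Step 3 then links every two variables in the same block. A union bound over the $J+1$ exceptional events proves (b).\qed

\begin{thebibliography}{99}\small
\bibitem[Banerjee et al.(2008)]{BGA} Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} 9, 485--516.
\bibitem[Barber and Cand\`es(2015)]{BC} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\bibitem[Blum and Kannan(1995)]{BK} Blum, M. and Kannan, S. (1995). Designing programs that check their work. \emph{J. ACM} 42, 269--291.
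\bibitem[Chen et al.(2015)]{CDP} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.
\bibitem[Devijver and Gallopin(2018)]{DG} Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. \emph{J. Amer. Statist. Assoc.} 113, 306--314.
\bibitem[Devijver et al.(2024)]{DMG} Devijver, E., Molinier, R. and Gallopin, M. (2024). Stable network inference in high-dimensional graphical model using single-linkage. arXiv:2406.09865.
\bibitem[Eaton(1989)]{Eaton} Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.
\bibitem[Even et al.(2024)]{EGV} Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
\bibitem[Friedman et al.(2008)]{FHT} Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 432--441.
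\bibitem[Ghoshdastidar et al.(2019)]{GPL} Ghoshdastidar, D., Perrot, M. and von Luxburg, U. (2019). Foundations of comparison-based hierarchical clustering. \emph{NeurIPS}. arXiv:1811.00928.
\bibitem[Hussami and Tibshirani(2013)]{HT} Hussami, N. and Tibshirani, R. (2013). A component lasso. arXiv:1311.4472.
\bibitem[Lei and Bickel(2021)]{LB} Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.
\bibitem[Mazumder and Hastie(2012)]{MH} Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{J. Mach. Learn. Res.} 13, 781--794.
\bibitem[Meckes(2019)]{Meckes} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Monti et al.(2003)]{Monti} Monti, S., Tamayo, P., Mesirov, J. and Golub, T. (2003). Consensus clustering. \emph{Machine Learning} 52, 91--118.
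\bibitem[Pisier(1986)]{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\bibitem[Saha et al.(2022)]{SWB} Saha, A., Witten, D. and Bien, J. (2022). Inferring independent sets of Gaussian variables after thresholding correlations. arXiv preprint.
\bibitem[Tan et al.(2013)]{TWS} Tan, K. M., Witten, D. and Shojaie, A. (2013). The cluster graphical lasso for improved estimation of Gaussian graphical models. arXiv:1307.5339.
\bibitem[Witten et al.(2011)]{WFS} Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \emph{J. Comput. Graph. Statist.} 20, 892--900.
\bibitem[Yuan and Lin(2007)]{YL} Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 19--35.
\bibitem[Zhao et al.(2012)]{huge} Zhao, T., Liu, H., Roeder, K., Lafferty, J. and Wasserman, L. (2012). The huge package for high-dimensional undirected graph estimation in R. \emph{J. Mach. Learn. Res.} 13, 1059--1062.
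\end{thebibliography}
\end{document}
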